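# Oracle-based Price Setting with Capacities and Vehicle-based Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pommerening, Hügging, Henke, Buchheim, and Clausen reduced a bilevel price-setting problem to one call of a prize-collecting oracle. Their theorem requires costs that are linear in the shipped volumes, which excludes capacities and vehicle-based costs. We extend the reduction to every cost function that is nondecreasing in the volumes, including capacity constraints. One oracle call yields an optimal solution, provided that the oracle accepts one additional vehicle cost term on the total volume. In particular, price-setting hub location with vehicle-based costs and capacities reduces to a single prize-collecting instance of the same kind on the same network.

We also study oracles whose cost function cannot be modified. Among finite nondecreasing costs, the original reduction is exact for all customer data if and only if the optimal cost is concave in each volume. For linear costs without setup costs and with arbitrary downward closed capacity constraints, one call yields 7/24 of the optimal profit. In that setting, any constant factor above 1/2 requires exponentially many calls, so the additional term in the exact reduction cannot be dropped in general.

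## 1 Introduction

A shipment service provider that designs a network and sets prices has to anticipate which customers will book its services. Bilevel models of this interaction in hub networks have been proposed by Erdoğan et al. [5] and by Pommerening et al. [11]. In the latter model, each customer has a volume and a budget and books whenever the price is affordable. The main result of [11] is that a Lagrangian decomposition of this problem has explicit optimal multipliers and no duality gap. One subproblem is a prize-collecting problem with precedence constraints between customers, and these constraints are removed by merging customers. A single call to a pure prize-collecting oracle then solves the bilevel problem.

This result holds for any finite set of network structures, but the cost of each structure has to be linear in the volumes, up to a setup cost. Section 4.1 of [11] names capacity constraints and vehicle-based costs [13] as variants that the approach does not cover. Concave flow costs [10] are not covered either. The complexity of the prize-collecting hub location problem with step-wise costs and fixed allocations has since been studied in [12]. To our knowledge, the reduction itself has not been extended to such costs.

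The obstacle is visible with two customers. Let their volumes be 2 and 1 and their budgets be 6 and 5/2, and consider a free service of capacity 1. The reduction of [11] assigns the prizes 6 and 3/2, and the oracle selects the second customer alone. However, every price that attracts the second customer also attracts the first, so the optimal profit is zero.

Our main result, Theorem 2, overcomes this obstacle for all nondecreasing cost functions and rational customer data. It solves the price-setting problem exactly with one call to a pure prize-collecting oracle. The structures and their costs are treated as a black box, and the only change is one added vehicle cost term that does not depend on the structure. For hub location with vehicle-based costs, the oracle problem stays in the same class (Corollaries 1 and 2). As in [11], the point is that the underlying problem is preserved; for such NP-hard problems, an unstructured polynomial reduction exists for general reasons.

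Three further results describe what is possible without the added term. Theorem 1 characterizes the finite nondecreasing costs for which merging customers remains exact. For linear costs with capacities and no setup costs, Theorem 3 gives a different one-call reduction with a factor of 7/24. Theorem 4 shows that, in this oracle model, a constant factor above 1/2 needs exponentially many calls.

Several of our tools are classical. The multipliers of [11] are marginal revenues, and merging customers is the ironing of Myerson [9]; see also Bulow and Roberts [3]. Theorem 1 uses the extreme point argument known from concave cost flows [14]. Theorem 2 uses the aggregation of integer equations into a single equation, which goes back to Mathews; see [1, 7]. Our addition is to store the aggregated equation in the fractional parts of the volumes, such that it does not disturb the unknown cost function. Theorem 3 starts from the doubling technique of online optimization [4]. Theorem 4 hides a random solution among known ones, as is usual in oracle lower bounds; see, e.g., [2, 6].

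Section 2 introduces the model and the oracle. Section 3 contains the exact reductions. Section 4 deals with capacities and an unchanged oracle, and Section 5 concludes.

## 2 The price-setting problem with general costs

### 2.1 The bilevel problem

Let $X$ be a nonempty finite set of structures and $S$ a set of $n$ services. Service $s$ has $m_s\ge0$ customers. Customer $z$ has a volume $a_s^z>0$ and a budget $b_s^z\ge0$, and books at the unit price $p_s$ if and only if $p_s\le v_s^z:=b_s^z/a_s^z$. Customers with equal ratios always act alike and can be combined, so we assume $v_s^1>\dots>v_s^{m_s}$. Let $D_s(p_s)$ be the total volume booked at price $p_s$.

Shipping the volumes $q=(q_s)_{s\in S}$ in structure $x$ costs $C(x,q)$, where
$$C\colon X\times\mathbb R_{\ge0}^S\to\mathbb R\cup\{\infty\}.$$
Throughout, we assume that $C(x,0)$ is finite and that $C(x,q)$ is nondecreasing in $q$. The value $\infty$ represents a violated capacity. The leader cannot reject customers, so she has to respect the capacities through her prices. Her problem is
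$$\mathrm{OPT}=\max_{x\in X,\ p\ge0}\ \sum_{s\in S}p_sD_s(p_s)-C(x,D(p)).\tag{PS}$$

Define $A_s^k:=\sum_{z\le k}a_s^z$ and $R_s^k:=v_s^kA_s^k$, with $A_s^0=R_s^0=0$, and let $\Phi(q):=\min_{x\in X}C(x,q)$. Any price attracts the first $k$ customers for some $k$. For $k\ge1$, the highest price that does so is $v_s^k$, and for $k=0$ we can use any price above all ratios. We call these the *threshold prices*. Restricting to them gives
$$\mathrm{OPT}=\max_{x\in X,\ 0\le k_s\le m_s}\ \sum_{s\in S}R_s^{k_s}-C\big(x,(A_s^{k_s})_{s\in S}\big).\tag{1}$$

The problem of [11] is the case $C(x,q)=\tilde c(x)+\sum_s\tilde c_s(x)q_s$. Monotonicity is no restriction there, since adding the same constant to all unit costs and all $v_s^z$ leaves the objective of (1) unchanged.

### 2.2 The prize-collecting oracle

The oracle receives a finite set $J_s$ of *items* for each service $s$. Item $j$ has a volume $w_j>0$ and a prize $\mu_j\in\mathbb R$. We write $w(T)$ and $\mu(T)$ for sums over a set $T$ of items. The oracle returns an optimal solution of
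$$\max_{x\in X,\ T_s\subseteq J_s}\ \sum_{s\in S}\mu(T_s)-C\big(x,(w(T_s))_{s\in S}\big).\tag{PC}$$
There are no precedence constraints or other logical constraints between items. As in [11], a reduction may choose both the volumes and the prizes. Items with negative prizes can always be deleted, because $C$ is nondecreasing.

## 3 Lagrangian decomposition and exact reductions

### 3.1 Optimal Lagrangian multipliers

The decomposition of [11] duplicates the customers' decisions and relaxes the equality of the two copies. With the cost function $C$, its subproblems are
$$\mathcal L_{p,y}(\lambda)=\max_k\ \sum_s\Big(R_s^{k_s}-\sum_{z\le k_s}\lambda_s^z\Big),\qquad \mathcal L_{x,\bar y}(\lambda)=\max_k\ \sum_s\sum_{z\le k_s}\lambda_s^z-\Phi\big((A_s^{k_s})_s\big).$$
The second one is a prize-collecting problem with precedence constraints. The proof of [11, Theorem 5] carries over directly.

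**Proposition 1.** *The multipliers $(\lambda^*)_s^z:=R_s^z-R_s^{z-1}$ minimize $\mathcal L_{p,y}(\lambda)+\mathcal L_{x,\bar y}(\lambda)$, and the minimum equals $\mathrm{OPT}$.*

*Proof.* Inserting an optimal $k$ from (1) into both subproblems shows that their sum is at least $\mathrm{OPT}$ for every $\lambda$. For $\lambda^*$, the sums telescope, so $\mathcal L_{p,y}(\lambda^*)=0$ and $\mathcal L_{x,\bar y}(\lambda^*)=\mathrm{OPT}$. □

The difficulty therefore lies in removing the precedence constraints.

### 3.2 When merging customers is exact

Let $\bar R_s$ be the least concave function on $[0,A_s^{m_s}]$ with $\bar R_s(A_s^k)\ge R_s^k$ for all $k$. We call its breakpoints and the two endpoints its *vertices*. Each vertex is some $A_s^k$ with $\bar R_s(A_s^k)=R_s^k$.

The *merged instance* of (PC) has one item for each pair of consecutive vertices $A_s^k<A_s^l$, with volume $A_s^l-A_s^k$ and prize $R_s^l-R_s^k$. This is the instance obtained from $\lambda^*$ in [11, Lemma 3], except that we also merge neighbors with equal ratios of prize to volume. These ratios are then strictly decreasing. Hence
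$$\mu(T)\le\bar R_s(w(T))\quad\text{for all }T\subseteq J_s,\tag{2}$$
with equality exactly for the initial segments of $J_s$. Indeed, $\bar R_s(t)$ is the value of the fractional knapsack problem with total volume exactly $t$, and the greedy solution is its unique optimum.

**Theorem 1.** *Suppose that $\Phi$ is finite. The merged instance has the optimal value $\mathrm{OPT}$ for all customer data if and only if $\Phi$ is concave in each coordinate separately. In this case, every optimal solution of the merged instance consists of initial segments and, with the corresponding threshold prices, solves (PS).*

*Proof.* Let $\Phi$ be concave in each coordinate, and consider $G(q):=\sum_s\bar R_s(q_s)-\Phi(q)$. Between consecutive vertices of $\bar R_s$, the function $G$ is convex in $q_s$. We can thus move one coordinate after the other to a vertex without decreasing $G$. So $G$ attains its maximum $G^*$ at a vector of vertices.

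By (1) and (2), both problems have value at most $G^*$. Both attain $G^*$ at this vector. The equality case of (2) shows that only initial segments can be optimal.

Conversely, suppose that $h(t):=\Phi(t,q_{-s})$ is not concave for some $s$ and some fixed volumes $q_{-s}$ of the other services. As $h$ is nondecreasing, concavity on $(0,\infty)$ would imply concavity on $[0,\infty)$. Hence there are $0<t_1<t_2<t_3$ such that $h(t_2)$ lies below the chord between $t_1$ and $t_3$, say by $2\delta>0$. Give service $s$ three customers with $A_s^i=t_i$ and
$$R_s^1=L+h(t_1),\qquad R_s^2=L+h(t_2)+\delta,\qquad R_s^3=L+h(t_3).$$
For large $L$, the ratios $R_s^i/t_i$ are positive and strictly decreasing, so these are valid data. The vertices of $\bar R_s$ are $0,t_1,t_3$. Give each other service $s'$ with $q_{s'}>0$ one customer with volume $q_{s'}$ and budget $L$, and give the remaining services no customers.

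Let $n'$ be the number of services with customers. The choice $k_s=2$ shows $\mathrm{OPT}\ge n'L+\delta$. The merged instance has $n'$ items with prizes $L+O(1)$ and one item with prize $h(t_3)-h(t_1)$. The finitely many costs that can occur do not depend on $L$. For large $L$, an optimal solution therefore contains the first $n'$ items. Its value is $n'L$, with or without the last item. □

A minimum of concave functions is concave. Theorem 1 thus covers all nondecreasing concave functions of arc or hub loads, including fixed charges, as well as the linear costs of [11].

### 3.3 An exact reduction for arbitrary costs

Vehicle-based costs are not concave, so a different construction is needed. We assume that all budgets are rational and all volumes $a_s^z$ are integers. For rational volumes, this is a choice of the unit of measurement.

Fix any partition $S=S_1\cup\dots\cup S_r$; the choice $r=1$ is allowed. For $\Gamma>0$, let
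$$C^\Gamma(x,q):=C(x,q)+\Gamma\sum_{\ell=1}^r\Big\lceil\sum_{s\in S_\ell}q_s\Big\rceil .$$
Each added term is the cost of carrying a total volume in vehicles of size one. It depends neither on $x$ nor on $C$.

**Definition 1.** Let $m:=\max\{1,\max_sm_s\}$ and $\sigma:=\max_\ell|S_\ell|$, and set
$$B:=m+1,\qquad\Lambda:=1+\sum_{s,k}R_s^k,\qquad\Gamma:=\Lambda B^\sigma .$$
Order each part $S_\ell$, and set $\delta_s:=B^{-i}$ if $s$ is the $i$-th service of its part. Service $s$ receives the following items:

- for each $k=1,\dots,m_s$, an *option* with volume $A_s^k-\delta_s$ and prize $R_s^k+\Gamma(A_s^k-\delta_s)$;
- a *token* with volume $\delta_s$ and prize $\Gamma\delta_s$.

A selection $T_s$ is *balanced* if it is empty or consists of the token and exactly one option. In the second case, its volume is exactly $A_s^k$. Thus balanced selections give $C$ precisely the arguments that occur in (1). The next lemma shows that the added terms detect all other selections.

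**Lemma 1.** *Let $t:=\sum_{s\in S_\ell}w(T_s)$. If $T_s$ is balanced for all $s\in S_\ell$, then $t$ is an integer. Otherwise, $\lceil t\rceil-t\ge B^{-\sigma}$.*

*Proof.* Let $\xi_s$ be the number of options in $T_s$ minus the number of tokens in $T_s$. Then $|\xi_s|\le m$, and $\xi_s=0$ if and only if $T_s$ is balanced. Moreover, $t+\Delta$ is an integer for $\Delta:=\sum_{s\in S_\ell}\xi_s\delta_s$. This gives the first claim.

We always have $|\Delta|\le m\sum_{i=1}^\sigma B^{-i}<1$. If the first nonzero $\xi_s$ has position $i$, then
$$|\Delta|\ge B^{-i}-m\sum_{j=i+1}^\sigma B^{-j}=B^{-\sigma}>0 .$$
So $t$ is not an integer. Since it is a multiple of $B^{-\sigma}$, the second claim follows. □

**Theorem 2.** *Let $C$ be any cost function as in Section 2.1, and let the volumes be integers and the budgets rational. Then one call to the oracle for (PC) with the cost function $C^\Gamma$ yields an optimal solution of (PS), and the two optimal values agree. The call uses $\sum_s(m_s+1)$ items. The items and $\Gamma$ are computed in polynomial time from the customer data alone.*

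*Proof.* Use the items of Definition 1, all of which have positive volume and polynomial encoding length. For a solution $(x,T)$, let $q_s:=w(T_s)$ and $t_\ell:=\sum_{s\in S_\ell}q_s$. Its objective value is
$$\sum_s\ \sum_{\text{options }k\in T_s}R_s^k\;-\;C(x,q)\;-\;\Gamma\sum_{\ell=1}^r\big(\lceil t_\ell\rceil-t_\ell\big).\tag{3}$$

Suppose that some $T_s$ is not balanced. By Lemma 1 and the monotonicity of $C$, the value (3) is at most
$$(\Lambda-1)-\Phi(0)-\Lambda<-\Phi(0).$$
Selecting no items achieves $-\Phi(0)$. Hence every optimal solution is balanced in all services.

For a balanced solution, let $k_s$ be the option in $T_s$, with $k_s=0$ if $T_s$ is empty. Then $q_s=A_s^{k_s}$, and the last term of (3) vanishes. Balanced solutions therefore correspond bijectively to the solutions of (1), with equal objective values. The threshold prices for the indices $k_s$ returned by the oracle are optimal for (PS). □

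The proof converts every solution of value at least $-\Phi(0)$ into a solution of (PS) with the same value. If $\Phi(0)=0$, approximation guarantees of the oracle are therefore preserved as well.

### 3.4 Hub location variants

Consider single-allocation hub location with node set $V$ and $\kappa$ hubs, and let $S=V\times V$. For a network $x$, let $h(i)$ be the hub of node $i$. The volumes leaving $i$, entering $j$, and passing from hub $k$ to hub $l$ are
$$O_i=\sum_jq_{ij},\qquad I_j=\sum_iq_{ij},\qquad F_{kl}=\sum_{h(i)=k,\ h(j)=l}q_{ij}.$$
The costs of collection, transfer, and distribution are
$$\sum_ig^1_{i,h(i)}(O_i)+\sum_{k,l}g^2_{kl}(F_{kl})+\sum_jg^3_{h(j),j}(I_j).$$
The three families of arc cost functions are independent input data, and $g^1_{ii}$ is the cost of loading at a hub. A *vehicle term* is a function $t\mapsto\gamma\lceil t/Q\rceil$ with $\gamma\ge0$ and vehicle size $Q>0$.

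**Corollary 1.** *Let each arc cost be a finite sum of vehicle terms and nondecreasing linear terms. Allow setup costs and capacities on hubs and arcs. Then the price-setting problem reduces in polynomial time to one prize-collecting instance of the same kind, with the same nodes, number of hubs, and capacities.*

*Proof.* Apply Theorem 2 with the relations partitioned by origin. The added cost is $\Gamma\sum_i\lceil O_i\rceil$. Each node uses exactly one collection arc, so it suffices to add $\Gamma\lceil t\rceil$ to every function $g^1_{ik}$. □

Corollary 1 may introduce a new vehicle size. In the basic uncapacitated model, one additional node avoids this.

**Corollary 2.** *Suppose that there are no capacities or setup costs, and that every arc cost is a single vehicle term, with a common integer size $Q$. Then the price-setting problem reduces in polynomial time to one prize-collecting instance of the same kind, with the same $Q$, one more node, and one more hub.*

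*Proof.* Denote the coefficients by $\gamma^1_{ik},\gamma^2_{kl},\gamma^3_{lj}$. Partition the relations by origin and use the volumes of Definition 1, but now let $\Gamma:=Q\Lambda B^{|V|}$. Add a node $0$ and require $\kappa+1$ hubs. For $i,k\in V$, increase $\gamma^1_{ik}$ by $\Gamma$ and set
$$\gamma^1_{i0}:=\Gamma+\Lambda,\qquad\gamma^1_{0i}:=\gamma^3_{0i}:=\Lambda .$$
All other new coefficients are zero.

For $i\in V$, give relation $(i,0)$ *fillers* of volumes $1,2,4,\dots,2^{\lceil\log_2Q\rceil}$. Each option, token, or filler of volume $w$ gets the prize $\Gamma w/Q$, and option $k$ of relation $s$ additionally gets $R_s^k$. Finally, give relation $(0,0)$ one item of volume $Q$ and prize $\Lambda$.

The terms involving $\Gamma$ combine to a penalty $\Gamma\sum_{i\in V}(\lceil O_i/Q\rceil-O_i/Q)$, where $O_i$ includes the fillers. The other prizes sum to at most $2\Lambda-1$. Making $0$ a hub and selecting only the item of $(0,0)$ achieves the value $\Lambda$. So an optimal solution selects this item, and its penalty and remaining costs sum to less than $\Lambda$.

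Consequently, node $0$ is a hub, and no node of $V$ that sends or receives volume is allocated to it. Moreover, all selections of options and tokens are balanced, since Lemma 1 would otherwise give a penalty of at least $\Gamma B^{-|V|}/Q=\Lambda$. Delete node $0$ and the fillers, and reallocate any idle nodes. This yields a solution of (1) whose value is at least the oracle's value minus $\Lambda$.

Conversely, take any solution of (1). Add $0$ as a hub, select its item, and use fillers to round each $O_i$ up to a multiple of $Q$. This needs no further collection vehicle, and the fillers travel at no cost afterwards. The resulting value exceeds the original one by exactly $\Lambda$. □

## 4 Capacities with an unchanged oracle

We now ask what can be achieved if the cost function must remain as it is. In this section,
$$C(x,q)=\begin{cases}\sum_sc_s(x)q_s&\text{if }q\in U(x),\\ \infty&\text{otherwise.}\end{cases}\tag{4}$$
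Here $c_s(x)\ge0$, and $U(x)\ni0$ is any *downward closed* set, i.e., $0\le q'\le q\in U(x)$ implies $q'\in U(x)$. The unit costs of a structure returned by the oracle are known. This class contains the price-setting hub location problem of [11] with any number of hub and arc capacities.

### 4.1 A constant factor with one call

Fix a service with at least one customer and drop the index $s$. For a unit cost $c$ and a capacity $u\ge0$, we compare the profits available through prices and through a set $J$ of items:
$$\pi(c,u):=\max_{k:\,A^k\le u}(R^k-cA^k),\qquad K(c,u):=\max_{T\subseteq J:\,w(T)\le u}\big(\mu(T)-c\,w(T)\big).$$
We need items for which these functions agree up to constant factors for all $c$ and $u$ simultaneously.

**Definition 2.** Let $\theta\ge1$ be rational and $\beta:=1+1/\theta$. Set $k_1:=1$. Given $k_1,\dots,k_i$, let
$$w_i:=A^{k_i},\qquad W_i:=w_1+\dots+w_i,\qquad L_i(c):=w_i(v^{k_i}-c).$$
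Let $k_{i+1}$ be the smallest $k$ with $A^k>\theta W_i$, and stop if there is none. Starting from $W_0=0$ and $P_0=0$, define $d_i$ and $P_i$ by
$$\beta L_i(d_i)=P_{i-1}(d_i),\qquad P_i(c):=P_{i-1}(c)+w_i(d_i-c)^+ .$$
Item $i$ has volume $w_i$ and prize $w_id_i$.

By construction, $W_{i-1}<w_i/\theta\le w_i$ and $W_i<\beta w_i$. The piecewise linear function $\beta L_i-P_{i-1}$ has slope at most $W_{i-1}-\beta w_i<0$, so $d_i$ exists and is unique. It is found by scanning the linear pieces. Together, the $d_i$ solve a nonsingular triangular linear system with coefficients of polynomial length. The construction thus takes polynomial time for rational data.

**Lemma 2.** *Let $\rho:=\max\{2+\theta,\ 2+2/\theta\}$. For all $c\in\mathbb R$ and $u\ge0$,*
$$K(c,u)\le\beta\,\pi(c,u)\le\rho\,K(c,u).$$
*If $A^{k+1}>\theta\sum_{j\le k}A^j$ for all $k$, then $\rho$ can be replaced by $2+1/\theta$.*

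*Proof.* We start with the first inequality. For $c\ge d_i$, we have $P_i(c)=P_{i-1}(c)$. For $c<d_i$,
$$P_i(c)\le P_i(d_i)+W_i(d_i-c)\le\beta L_i(d_i)+\beta w_i(d_i-c)=\beta L_i(c).$$
By induction, $P_i\le\beta\max\{0,L_1,\dots,L_i\}$. Let $i$ be the last index with $w_i\le u$, or $0$ if there is none. No later item fits, so $K(c,u)\le P_i(c)\le\beta\pi(c,u)$.

For the second inequality, the definition of $d_i$ gives
$$L_i(c)\le P_{i-1}(c)/\beta\quad(c\ge d_i),\qquad L_i(c)=w_i(d_i-c)+P_{i-1}(d_i)/\beta\quad(c<d_i).\tag{5}$$
As $P_{i-1}$ is nonincreasing, it follows for all $c$ that
$$L_i(c)\le w_i(d_i-c)^++P_{i-1}(c)/\beta.\tag{6}$$
Equivalently, $P_i\ge L_i+P_{i-1}/(\theta+1)$. We claim that
$$P_i(c)\ge\frac{\theta+1}{\theta+2}\,W_i\,\omega,\qquad\text{where }\omega:=v^{k_i}-c.\tag{7}$$
This is trivial for $\omega\le0$. Otherwise, induction and the decreasing order of the $v^k$ yield $P_i(c)\ge\omega\,(w_i+W_{i-1}/(\theta+2))$. This implies (7), because $w_i\ge\theta W_{i-1}$.

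Now abbreviate $\pi=\pi(c,u)$ and $K=K(c,u)$. We may assume $\pi>0$. Let $k$ attain $\pi$, and let $i$ be the last index with $k_i\le k$. Then $w_i\le A^k\le\min\{u,\theta W_i\}$ and $\pi\le A^k\omega$.

If $A^k\ge W_i$, then the first $i$ items fit together, so $K\ge P_i(c)$. By (7), we obtain $\beta\pi\le\beta\theta W_i\omega\le(\theta+2)K$.

It remains to consider $A^k<W_i$, where $\pi\le\beta L_i(c)$. The first $i-1$ items fit together, so $K\ge P_{i-1}(c)$. If $c\ge d_i$, then (5) gives $\pi\le K$, which suffices. So let $c<d_i$, and define
$$g:=w_i(d_i-c),\qquad H:=\{j<i:d_j>d_i\},\qquad t:=w(H)/w_i\le\beta-1 .$$
Item $i$ alone has profit $g$, and the set $H$ has profit $P_{i-1}(d_i)+tg$. Both numbers are at most $K$.

- If $A^k\ge(1+t)w_i$, then $H\cup\{i\}$ fits. By (5), we get $K\ge L_i(c)$. Hence $\beta\pi\le\beta^2K\le2\beta K$.
- If $A^k<(1+t)w_i$, then (5) gives
$$\beta\pi\le(1+t)\beta L_i(c)\le(1+t)(\beta g+K-tg)\le(1+t)(\beta+1-t)K .$$
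The last factor of $K$ increases for $t\le\beta/2$. Since $t\le\beta-1\le\beta/2$, it is at most $2\beta$.

As $2\beta=2+2/\theta$, the second inequality follows.

Under the additional assumption, every index is selected in Definition 2, so $\pi=L_i(c)$. Both $w_i(d_i-c)^+$ and $P_{i-1}(c)$ are at most $K$. Thus (6) gives $\beta\pi\le(\beta+1)K$. □

**Theorem 3.** *For costs of the form (4) and rational data, one call to the unchanged oracle and polynomial additional time yield a feasible solution of (PS) with profit at least $\frac7{24}\mathrm{OPT}$. If $A_s^{k+1}>\theta\sum_{j\le k}A_s^j$ holds for all $s$ and $k$ and some rational $\theta\ge1$, one call yields at least $\mathrm{OPT}/(2+1/\theta)$.*

*Proof.* Use the items of Definition 2 for every service. Let $(x^*,q^*)$ be the structure and the volumes of an optimal solution of (PS). For each $s$, select a set of items attaining $K_s(c_s(x^*),q_s^*)$. This is feasible because $U(x^*)$ is downward closed. By Lemma 2, the optimal value $Z$ of (PC) is therefore at least $(\beta/\rho)\,\mathrm{OPT}$.

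Let the oracle return a structure $x$ and volumes $q$. For each $s$, choose an index attaining $\pi_s(c_s(x),q_s)$ and use its threshold price. The resulting demand is at most $q$ and hence lies in $U(x)$. The profit is
$$\sum_s\pi_s(c_s(x),q_s)\ge\frac1\beta\sum_sK_s(c_s(x),q_s)\ge\frac Z\beta\ge\frac{\mathrm{OPT}}\rho .$$
The choice $\theta=7/5$ gives $\rho=24/7$. The second claim follows from the last part of Lemma 2. □

Rational values of $\theta$ near $\sqrt2$ bring the general factor arbitrarily close to $1-1/\sqrt2$.

### 4.2 Limitations

Consider algorithms that know the customer data but access $X$ and $C$ only through (PC). They may be adaptive and randomized, and they may use any finite number of items with arbitrary real volumes and prizes. The oracle discloses the entire cost function of each structure that it returns. An algorithm must work however the oracle breaks ties. We only ask it to output prices, and we evaluate these with the best structure.

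**Theorem 4.** *Let $\varepsilon\le1/20$ be the reciprocal of a positive integer, and let $n\ge2/\varepsilon$. There are customer data for $n$ services, of encoding length polynomial in $n$, with the following property. For every algorithm making at most $N$ calls, there is an instance of the form (4) on which its profit exceeds $(\frac12+5\varepsilon)\mathrm{OPT}$ with probability at most $(N+2)e^{-\varepsilon^2n}$. Only capacities of the form $q_s\le u_s(x)$ are needed.*

*Proof.* We construct a random instance, bound the chance that one call reveals its best structure, and then consider all calls together. We use Hoeffding's inequality [8]: a sum of at most $n$ independent binary variables exceeds its mean by $\varepsilon n$ with probability at most $e^{-2\varepsilon^2n}$.

*The instance.* Set $\tau:=3n+4$, $B:=\tau/\varepsilon$, and $m:=n/\varepsilon^2$. Each service has $m$ customers with $A^k=B^k$ and $v^k=1+B^{-k}$.

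A *state* $(t,u)$ of a service consists of a unit cost $1-t$ and a capacity $u$. At the threshold price $v^k$, the profit is $1+tB^k$, provided that $B^k\le u$. We use the following states, for $1\le k\le m$ and $1\le r\le n$. All of them have $t\in[0,1]$.

| State | $t$ | $u$ | Best profit |
|---|---|---|---|
| $e_0$ | $0$ | $0$ | $0$ |
| $e_k$ | $B^{-k}$ | $B^k$ | $2$ |
| $f$ | $0$ | $\infty$ | $1$ |
| $o$ | $0$ | $1$ | $0$ |
| $e_k^-$ | $\tau B^{-k}$ | $B^k-1$ | at most $1+\varepsilon$ |
| $e_{k,r}$ | $(1+(1+3\varepsilon)r)B^{-k}$ | $B^k$ | $2+(1+3\varepsilon)r$ |

A structure assigns a state to every service. Let $X_0$ consist of all structures whose best profits sum to at most $(1+7\varepsilon)n$. Choose the indices $k_s$ independently, with $k_s=0$ with probability $\varepsilon$ and $k_s$ uniform in $\{1,\dots,m\}$ otherwise. Let $x^*:=(e_{k_s})_{s\in S}$ and $X:=X_0\cup\{x^*\}$.

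*A single call.* Fix the items of a call and write $\nu_j:=\mu_j-w_j$. The best value of service $s$ in a state $(t,u)$ is
$$K_s[t,u]:=\max\{\nu(T)+t\,w(T):T\subseteq J_s,\ w(T)\le u\}.$$
The best value of a structure is $K[x]:=\sum_sK_s[x_s]$. We claim that, with probability at least $1-e^{-\varepsilon^2n}$, some $x\in X_0$ satisfies $K[x]\ge K[x^*]$.

Let $Y_s:=K_s[f]=\sum_{j\in J_s}\nu_j^+$. Then $K_s[e_0]=0$ and $K_s[e_k]\le Y_s+1$. Call $s$ *heavy* if $Y_s>n$.

Suppose first that at least $\varepsilon n$ services are heavy. With probability at least $1-(1-\varepsilon)^{\varepsilon n}\ge1-e^{-\varepsilon^2n}$, one of them has $k_s=0$. In that event,
$$K[x^*]\le\sum_{s'\ne s}(Y_{s'}+1)<\sum_{s'}Y_{s'}=K[(f,\dots,f)].$$
Since $(f,\dots,f)\in X_0$, the claim follows.

Now suppose that fewer than $\varepsilon n$ services are heavy. For a service that is not heavy, call $k\ge1$ *bad* if some item has $w_j\in(B^k-1,B^k]$ and $\nu_j>\varepsilon$. These intervals are disjoint, so at most $n/\varepsilon=\varepsilon m$ indices are bad. With probability at least $1-e^{-2\varepsilon^2n}$, at most $2\varepsilon n$ services have a bad index $k_s$. We construct $x$ in this event.

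Set $x_s:=x_s^*$ if $s$ is heavy, if $k_s$ is bad, or if $k_s=0$. For any other service, let $k=k_s$ and let $T$ attain $K_s[e_k]$. By optimality, $\nu_j+B^{-k}w_j\ge0$ for all $j\in T$. There are three cases.

1. We have $w(T)\le B^k-1$. Set $x_s:=e_k^-$. Then $T$ still fits, and its value does not decrease.

2. We have $w(T)>B^k-1$, but each item of $T$ has volume at most $B^k-1$. Then some $T'\subseteq T$ satisfies $B^k/3\le w(T')\le B^k-1$. To find it, take a single item of volume at least $B^k/3$ if there is one, and otherwise add items until this volume is reached. Set $x_s:=e_k^-$. Then
$$K_s[e_k^-]\ge(\tau-1)B^{-k}w(T')\ge n+1\ge K_s[e_k].$$

3. Some item of $T$ has volume greater than $B^k-1$. It has $\nu_j\le\varepsilon$, since $k$ is not bad. The other items of $T$ have total volume below $1$. Hence $K_s[e_k]\le K_s[o]+1+\varepsilon$.

Let $r$ services fall under case 3. If $r\ge1$, assign to one of them the state $e_{k_s,r}$ and to the others the state $o$. The others lose at most $(1+\varepsilon)r$ in total. By keeping its set $T$, the chosen service gains at least
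$$(1+3\varepsilon)\,r\,B^{-k}w(T)\ge(1+3\varepsilon)(1-\varepsilon)\,r\ge(1+\varepsilon)r .$$
Thus $K[x]\ge K[x^*]$.

At most $3\varepsilon n$ services keep a state of best profit $2$. The services of case 3 have total best profit at most $2+(1+3\varepsilon)r$, and each remaining service has at most $1+\varepsilon$. The sum is at most $(1+3\varepsilon)n+3\varepsilon n+2\le(1+7\varepsilon)n$. Hence $x\in X_0$, which proves the claim.

*All calls.* Fix an oracle for $X_0$, and let the oracle for $X$ give the same answer whenever that answer is still optimal. Run a deterministic algorithm on $X_0$. This determines at most $N$ calls and a price vector $p$, independently of $x^*$. By the claim, the run on $X$ is identical with probability at least $1-Ne^{-\varepsilon^2n}$.

In any structure of $X_0$, the prices $p$ earn at most $(1+7\varepsilon)n$. If they attract customers on at most $\varepsilon n$ services, they earn at most $2\varepsilon n$ in $x^*$. Otherwise, with probability at least $1-e^{-\varepsilon^2n}$, one of these services has $k_s=0$, so that $p$ is infeasible in $x^*$.

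Finally, with probability at least $1-e^{-2\varepsilon^2n}$, at most $2\varepsilon n$ of the indices $k_s$ vanish, and then $\mathrm{OPT}\ge2(1-2\varepsilon)n$. Since
$$\frac{1+7\varepsilon}{2(1-2\varepsilon)}\le\frac12+5\varepsilon\qquad\text{for }\varepsilon\le\frac1{20},$$
the stated probability bound holds for the random instance. For a randomized algorithm, we average over its random choices and then fix $x^*$. □

These instances satisfy the growth condition of Theorem 3 with $\theta=B-1$. One call therefore achieves a factor tending to $1/2$ on them as $n$ grows, so the constant in Theorem 4 is sharp for this family.

## 5 Conclusion

We extended the one-call reduction from price setting to prize collecting from linear costs to all nondecreasing costs, including capacities and vehicle-based costs. With one additional vehicle term, a single call remains exact. Without it, merging customers is exact for separately concave costs, whereas capacities can force exponentially many calls even for a factor slightly above $1/2$.

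Our results are structural, and we have not tested them computationally. The numbers in Definition 1 have polynomial length but can differ widely in magnitude. If a solver accepts precedence constraints, Proposition 1 is likely to be numerically preferable. Theorem 4 concerns black-box reductions and does not exclude exact reductions that exploit a particular network model. For costs of the form (4), the best factor achievable with polynomially many calls to the unchanged oracle remains open; our bounds place it between $1-1/\sqrt2$ and $1/2$.

## References

[1] G. H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1:29–45, 1971.

[2] S. Bruggmann and R. Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316, 2017.

[3] J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 97(5):1060–1090, 1989.

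[4] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *ACM SIGACT News*, 37(4):115–126, 2006.

[5] G. Erdoğan, M. Battarra, and A. M. Rodríguez-Chía. The hub location and pricing problem. *European Journal of Operational Research*, 301(3):1035–1047, 2022.

[6] E. Gergatsouli, B. Lucier, and C. Tzamos. The complexity of black-box mechanism design with priors. arXiv:1906.10794, 2019.

[7] F. Glover and R. E. Woolsey. Aggregating diophantine equations. *Zeitschrift für Operations Research*, 16:1–10, 1972.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[9] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[10] M. E. O'Kelly and D. L. Bryan. Hub location with flow economies of scale. *Transportation Research Part B*, 32(8):605–616, 1998.

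[11] N. Pommerening, M. Hügging, D. Henke, C. Buchheim, and U. Clausen. An oracle-based approach for price-setting problems in logistics. *Optimization Online*, 2025.

[12] N. Pommerening et al. Complexity of the prize-collecting hub location problem with step-wise cost functions and fixed allocations. Preprint, *Optimization Online*.

[13] B. Rostami and C. Buchheim. The uncapacitated single allocation p-hub median problem with stepwise cost function. *Optimization Online*, 2015.

[14] W. I. Zangwill. Minimum concave cost flows in certain networks. *Management Science*, 14(7):429–450, 1968.
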